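# A short convergence proof for a primal-dual interior point QP-free algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear programs with equality and inequality constraints are considered, and the convergence theorems for the QP-free algorithm of Jian, Zeng, Ma and Zhu (J. Inequal. Appl., 2017) are given a short, self-contained proof. The algorithm and its hypotheses are unchanged. For continuously differentiable data, with bounded iterates and Hessian estimates, a relaxed positive definiteness condition and a constraint qualification, every accumulation point is a KKT point. The proof rests on one elementary bound for a symmetric linear system and on testing a single step size at the limit. If the data are twice continuously differentiable, and second order sufficiency and strict complementarity hold at one accumulation point, the whole sequence converges. If, moreover, the multiplier safeguards enclose the active multipliers and a two-sided (one-sided) projected Hessian condition holds, the rate is two-step (one-step) superlinear.

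**MSC:** 90C30; 49M37; 65K05

**Keywords:** constrained optimization; primal-dual interior point method; QP-free method; working set; global and superlinear convergence

## 1 Introduction

The problem studied here is

$$(\mathrm P)\qquad \min f(x)\quad\text{s.t.}\quad g_j(x)=0,\ j\in I^\ell;\qquad g_j(x)\le 0,\ j\in I^\imath,$$

where $I^\ell$ and $I^\imath$ are disjoint finite sets and $f,g_j:\mathbb R^n\to\mathbb R$. Following Mayne and Polak [2], feasible methods treat the equalities through the auxiliary problems

$$(\mathrm P_\rho)\qquad \min f_\rho(x):=f(x)-\rho\sum_{j\in I^\ell}g_j(x)\quad\text{s.t.}\quad g_j(x)\le0,\ j\in I:=I^\ell\cup I^\imath .$$

*QP-free* methods obtain their directions from linear systems. The primal-dual family relevant to us begins with Panier, Tits and Herskovits [3]. Bakhtiari and Tits [4] gave each constraint its own barrier parameter, and Tits et al. [5] supplied a simple rule for raising $\rho$. Working sets, which go back to Facchinei, Fischer and Kanzow [6], reduce the size of the systems in [7, 8]. A related method on Riemannian manifolds appears in [9].

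Jian, Zeng, Ma and Zhu [1] combined these devices. Under hypotheses H1–H3 below, they proved that all accumulation points of their algorithm are KKT points of (P), without assuming that stationary points are isolated. Under further second order hypotheses they obtained superlinear convergence. Their analysis refers elsewhere for several essential steps:

- finiteness of the penalty updates [5];
- nonsingularity of the limiting matrix and convergence of the whole sequence [7];
- identification of the active set [6];
- the final rates [3–5, 7].

We prove the same theorems, including all of these steps. The simplifications are as follows.

(a) After symmetrization, the inverse of the coefficient matrix is bounded directly, by one elimination (Lemma 2). The bound does not involve $\rho$, so it also controls the penalty updates in a few lines (Lemma 3).

(b) Global convergence takes one passage to the limit (Lemma 4). We never ask beforehand whether the limit is a KKT point of (P) or of $(\mathrm P_\rho)$. This removes the separate multiplier convergence lemma of [1] and its uniqueness argument for the limiting system.

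(c) No line search expansion uniform in the iteration index is needed. One step size is tested at the limit, and continuity does the rest.

(d) In the local analysis, the active set is identified without an error bound theorem. A single estimate, (20), serves for the unit step and for both rates.

Several ingredients are borrowed. The descent inequality in Lemma 1 is from [1], and rescaling the multipliers in Lemma 3 follows the idea of [5, Lemma 4.1]. Lemma 2 adapts the lifting argument of Brezzi's saddle point theory [10]; see [11] for perturbed systems. The continuity argument in (c) is in the tradition of Polak [12]. Section 4 uses the isolated accumulation point argument found in [13] and the normal–tangential splitting of [14, 15]. Beyond calculus and linear algebra, the only result we quote is the classical second order sufficiency theorem, and only in Section 4.

Norms are Euclidean, $(u,v)$ denotes a stacked column vector, and $E$ is the identity matrix.

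## 2 Description of the algorithm

Let $X$ and $\tilde X$ be the feasible sets of (P) and $(\mathrm P_\rho)$, and put
$$\tilde X_0=\{x:g_j(x)<0,\ j\in I\},\qquad I(x)=\{j\in I:g_j(x)=0\},\qquad g_j^k=g_j(x^k).$$
Let $\hat e\in\mathbb R^I$ be the indicator vector of $I^\ell$. A vector indexed by a subset of $I$ is identified with its extension by zeros.

**H1** The functions $f$ and $g_j$, $j\in I$, are continuously differentiable, and $\tilde X_0\ne\emptyset$.

The Lagrangians $L=f+\sum_j\lambda_jg_j$ and $L_\rho=f_\rho+\sum_j\lambda_jg_j$ satisfy $L_\rho(x,\lambda)=L(x,\lambda-\rho\hat e)$. Hence a KKT pair $(x,\lambda)$ of $(\mathrm P_\rho)$ with $x\in X$ gives the KKT pair $(x,\lambda-\rho\hat e)$ of (P). The KKT pairs of (P) are exactly the zeros of the continuous map
$$\Phi(x,\lambda)=\Big(\nabla_xL(x,\lambda),\ \big(g_j(x)\big)_{j\in I^\ell},\ \big(\min\{-g_j(x),\lambda_j\}\big)_{j\in I^\imath}\Big).$$

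Given $x^k\in\tilde X_0$, weights $z^k>0$, a set $I_k\subseteq I$ and a symmetric matrix $H_k$, define
$$N_k=\big(\nabla g_j(x^k)\big)_{j\in I_k},\qquad Z_k=\operatorname{diag}(z_j^k)_{j\in I_k},\qquad D_k=\operatorname{diag}(-g_j^k/z_j^k)_{j\in I_k}\succ0,$$
$$S_k=\begin{pmatrix}H_k&N_k\\N_k^T&-D_k\end{pmatrix},\qquad Q_k=H_k+N_kD_k^{-1}N_k^T .$$
The coefficient matrix in [1] is $\operatorname{diag}(E,Z_k)S_k$. Apart from this row scaling and some renaming, what follows is Algorithm A of [1].

### Algorithm A

*Parameters:* $\alpha\in(0,\frac12)$; $\beta,\theta,\sigma,r\in(0,1)$; $\kappa\in(2,3)$; $\nu>2$; $\vartheta>1$; $M,p,\gamma_1,\gamma_2,\gamma_3>0$; $0<\underline\varepsilon\le\overline\varepsilon$; a stopping tolerance.

*Data:* $x^0\in\tilde X_0$, $\rho_0>0$, $z^0\in[\underline\varepsilon,\overline\varepsilon]^I$, $k=0$.

**Step 1** *Working set.* Put $\hat\lambda^k=\bar\lambda^{k-1}-\rho_{k-1}\hat e$, with $\hat\lambda^0=z^0$. Stop if $\|\Phi(x^k,\hat\lambda^k)\|$ is within the tolerance. Otherwise set
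$$I_k=I^\ell\cup\{j\in I^\imath:\ -g_j^k\le\|\Phi(x^k,\hat\lambda^k)\|^r\}.\tag{1}$$

**Step 2** *Hessian estimate.* Choose a symmetric $H_k$ with $Q_k\succ0$.

**Step 3** *Main directions.*

(i) Solve
$$S_k(\bar d^k,\bar\lambda^k)=(-\nabla f_{\rho_k}(x^k),\,0).\tag{2}$$

(ii) Test whether (a) $\|\bar d^k\|\le\gamma_1$; (b) $\bar\lambda_j^k\ge-\gamma_2$ for all $j\in I$; (c) $\bar\lambda_j^k\le\gamma_3$ for some $j\in I^\ell$. If all three hold, set $\rho_{k+1}=\vartheta\rho_k$, keep $x^k,z^k,H_k,I_k$ for the next index, increase $k$ and return to (i). Otherwise set $\rho_{k+1}=\rho_k$.

(iii) With $j$ ranging over $I_k$, compute
$$\phi_j^k=\min\{0,-(\max\{-\bar\lambda_j^k,0\})^p-Mg_j^k\},\qquad \eta_k=\|\bar d^k\|^\nu+\|\phi^k\|,\tag{3}$$
$$\xi_k=\nabla f_{\rho_k}(x^k)^T\bar d^k-\sum_j\frac{\bar\lambda_j^k\phi_j^k}{z_j^k},\qquad b_k=\eta_k\sum_j\bar\lambda_j^k+\sum_j\frac{\bar\lambda_j^k\phi_j^k}{z_j^k},\tag{4}$$
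$$\varphi_k=\begin{cases}1,&b_k\le0,\\ \min\{1,(1-\theta)|\xi_k|/b_k\},&b_k>0,\end{cases}\qquad \mu_j^k=(1-\varphi_k)\phi_j^k-\varphi_k\eta_kz_j^k.\tag{5}$$

(iv) Solve
$$S_k(d^k,\lambda^k)=(-\nabla f_{\rho_k}(x^k),\,Z_k^{-1}\mu^k).\tag{6}$$

**Step 4** *Unit trial.* If $t=1$ satisfies (9) below with $\tilde d^k=0$, set $t_k=1$, $\tilde d^k=0$ and go to Step 7.

**Step 5** *Correction.* With the maximum of an empty set taken as $0$, put
$$\pi_k=\max\{|1-z_j^k/\lambda_j^k|:j\in I_k,\ \lambda_j^k\ne0\},\qquad\omega_k=\max\{\|d^k\|^\kappa,\ \pi_k^\sigma\|d^k\|^2\},\tag{7}$$
and solve
$$S_k(\tilde d^k,\tilde\lambda^k)=\Big(0,\ \big(-\omega_k/z_j^k-g_j(x^k+d^k)\big)_{j\in I_k}\Big).\tag{8}$$
Replace $\tilde d^k$ by $0$ if $\|\tilde d^k\|>\|d^k\|$.

**Step 6** *Arc search.* Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that
$$\begin{aligned}f_{\rho_k}(x^k+td^k+t^2\tilde d^k)&\le f_{\rho_k}(x^k)+\alpha t\nabla f_{\rho_k}(x^k)^Td^k,\\ g_j(x^k+td^k+t^2\tilde d^k)&<0,\qquad j\in I.\end{aligned}\tag{9}$$

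**Step 7** *Update.* Set $x^{k+1}=x^k+t_kd^k+t_k^2\tilde d^k$ and
$$z_j^{k+1}=\min\{\max\{\|d^k\|^2+\underline\varepsilon,\lambda_j^k\},\overline\varepsilon\},\qquad j\in I.$$
Increase $k$ and return to Step 1.

Throughout the run, $x^k\in\tilde X_0$ and $z^k\in[\underline\varepsilon,\overline\varepsilon]^I$. Elimination of $v$ gives
$$S_k(u,v)=(w,0)\quad\Longrightarrow\quad v=D_k^{-1}N_k^Tu,\quad Q_ku=w.\tag{10}$$
In particular, $S_k$ is invertible.

**Lemma 1** *Under H1, whenever Step 3(iii) is reached, $\bar\lambda_j^k\phi_j^k\ge0$ for $j\in I_k$, and*
$$-\xi_k=(\bar d^k)^TQ_k\bar d^k+\sum_{j\in I_k}\frac{\bar\lambda_j^k\phi_j^k}{z_j^k},\qquad\nabla f_{\rho_k}(x^k)^Td^k\le\theta\xi_k\le0.\tag{11}$$
*Moreover, the step size $t_k$ exists.*

*Proof* By (3), $\phi_j^k\le0$, and $\phi_j^k<0$ forces $\bar\lambda_j^k<0$. By (10), $Q_k\bar d^k=-\nabla f_{\rho_k}(x^k)$. This gives the identity in (11), and hence $\xi_k\le0$.

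Since $S_k$ is symmetric, $(\bar d^k,\bar\lambda^k)^TS_k(d^k,\lambda^k)$ can be evaluated from either (2) or (6). Comparing the two values and using (4) and (5),
$$\nabla f_{\rho_k}(x^k)^Td^k=\nabla f_{\rho_k}(x^k)^T\bar d^k-(\bar\lambda^k)^TZ_k^{-1}\mu^k=\xi_k+\varphi_kb_k\le\theta\xi_k .$$

If $\bar d^k\ne0$, then $d^k$ is a descent direction at an interior point, so (9) holds for small $t$. If $\bar d^k=0$, then $\bar\lambda^k=0$, $\mu^k=0$ and $d^k=0$, and Step 4 accepts. ∎

## 3 Analysis of global convergence

From now on the run is assumed to be infinite. The hypotheses are those of [1].

**H2** The sequences $\{x^k\}$ and $\{H_k\}$ are bounded, and $Q_k\succeq aE$ for some $a>0$ and all $k$.

**H3** For every $x\in\tilde X$:

(i) the vectors $\nabla g_j(x)$, $j\in I(x)$, are linearly independent;

(ii) if $x\notin X$, then $\sum_{j\in I^\ell}\nabla g_j(x)$ is not a nonnegative combination of these vectors.

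**Lemma 2** *Under H1–H3, $\sup_k\|S_k^{-1}\|<\infty$.*

*Proof* Let $B_k=(N_k^T\ \ {-D_k})$ be the second block row of $S_k$. There is $c>0$ such that $\|B_k^Tv\|\ge c\|v\|$ for all $k$ and $v$. Otherwise, passing to a limit would give $x\in\tilde X$ and a unit vector $v$ with $\sum_jv_j\nabla g_j(x)=0$ and $v_jg_j(x)=0$ for all $j$, contrary to H3(i).

Consider $S_k(u,v)=(w,s)$. By the inequality just proved, $B_ky=s$ has a solution with $\|y\|\le\|s\|/c$. Since $\{S_k\}$ is bounded, subtracting $y$ from $(u,v)$ reduces the problem to the case $s=0$. In that case (10) and H2 give $\|u\|\le\|w\|/a$, and
$$c\|v\|\le\|B_k^Tv\|=\|(w-H_ku,\,-N_k^Tu)\|\le C\|w\|$$
with $C$ independent of $k$. ∎

**Lemma 3** *Under H1–H3, $\rho_k$ is eventually equal to a constant $\bar\rho$.*

*Proof* Otherwise $\rho_k\to\infty$, and tests (a)–(c) hold for infinitely many $k$. By Lemma 2, $\bar\lambda^k/\rho_k$ is bounded. Along a subsequence of these $k$, let $x^k\to x\in\tilde X$ and $\bar\lambda^k/\rho_k\to v$. By (b) and (c), $v\ge0$ and $v_i=0$ for some $i\in I^\ell$. Divide (2) by $\rho_k$ and use (a) to obtain
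$$\sum_{j\in I}v_j\nabla g_j(x)=\sum_{j\in I^\ell}\nabla g_j(x),\qquad v_jg_j(x)=0,\quad j\in I.$$
By H3(ii), $x\in X$, so $I^\ell\subseteq I(x)$. Then H3(i) gives $v=\hat e$, contradicting $v_i=0$. ∎

Write $F=f_{\bar\rho}$ and discard finitely many indices, so that every iteration starts at Step 1 and reaches Step 7. The sequence $F(x^k)$ is nonincreasing and bounded, so it converges. Lemma 2, applied to (2) and then to (6), shows that
$$\bar d^k,\ \bar\lambda^k,\ \hat\lambda^k,\ \phi^k,\ \eta_k,\ \xi_k,\ b_k,\ \varphi_k,\ \mu^k,\ d^k,\ \lambda^k$$
are bounded. So are $x^k$, $z^k$ and $\tilde d^k$, the last because $\|\tilde d^k\|\le\|d^k\|$.

Call a subsequence *settled* if all these quantities converge along it and $I_k$ is a fixed set $J$. The limits are marked by a star. Every subsequence contains a settled one.

**Lemma 4** *Under H1–H3, the following hold along any settled subsequence.*

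(i) *If $I(x^*)\not\subseteq J$, then $(x^*,\hat\lambda^*)$ is a KKT pair of* (P).

(ii) *If $I(x^*)\subseteq J$, then $\bar d^*=0$, $\phi^*=0$, $\bar\lambda_j^*\ge\gamma_3$ for $j\in I^\ell$, and $(x^*,\bar\lambda^*-\bar\rho\hat e)$ is a KKT pair of* (P).

*Proof* (i) For $j\in I(x^*)\setminus J$, rule (1) gives $\|\Phi(x^k,\hat\lambda^k)\|^r<-g_j^k\to0$. Hence $\Phi(x^*,\hat\lambda^*)=0$.

(ii) Suppose that $\xi_*<0$. Then $\eta_*>0$ by (3) and (4), and $\varphi_*>0$ by (5). Taking limits in (11) and in the second block row of (6) gives
$$\nabla F(x^*)^Td^*<0,\qquad\nabla g_j(x^*)^Td^*=\mu_j^*/z_j^*\le-\varphi_*\eta_*<0,\quad j\in I(x^*).$$
Therefore some $t\in\{1,\beta,\beta^2,\dots\}$ satisfies all the inequalities (9) strictly at $(x^*,d^*,\tilde d^*)$. By continuity, this same $t$ satisfies (9) for all large $k$ in the subsequence. For these $k$ we have $t_k\ge t$, so
$$F(x^{k+1})-F(x^k)\le\alpha t\theta\xi_k\to\alpha t\theta\xi_*<0.$$
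This contradicts the convergence of $F(x^k)$.

Thus $\xi_*=0$. By Lemma 1 and H2, $\bar d^*=0$ and $\bar\lambda_j^*\phi_j^*=0$ for $j\in J$. Since $\phi_j^*<0$ would force $\bar\lambda_j^*<0$, we get $\phi^*=0$. The limit of (2) is
$$\nabla F(x^*)+\sum_{j\in I}\bar\lambda_j^*\nabla g_j(x^*)=0,\qquad\bar\lambda_j^*g_j(x^*)=0,\quad j\in I.\tag{12}$$
If $\bar\lambda_j^*<0$, then $g_j(x^*)=0$, and (3) gives $\phi_j^*=-|\bar\lambda_j^*|^p\ne0$. Hence $\bar\lambda^*\ge0$, and $(x^*,\bar\lambda^*)$ is a KKT pair of $(\mathrm P_{\bar\rho})$.

Tests (a) and (b) now hold for all large $k$ in the subsequence. Since $\rho_k$ is not raised, (c) fails. So $\bar\lambda_j^*\ge\gamma_3$ for all $j\in I^\ell$, and (12) gives $x^*\in X$. ∎

**Theorem 1** *Under H1–H3, every accumulation point of $\{x^k\}$ is a KKT point of* (P).

*Proof* Apply Lemma 4 to a settled subsequence converging to that point. ∎

## 4 Analysis of strong and superlinear convergence

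The local results of [1] need the following additional hypothesis.

**H4** (i) The functions $f$ and $g_j$ are twice continuously differentiable over $\tilde X$, that is, on an open set containing it.

(ii) Some accumulation point $x^*$, with its KKT multiplier $\lambda'$ for (P), satisfies $\lambda_j'>0$ for $j\in I^\imath\cap I(x^*)$. Moreover, $W:=\nabla_{xx}^2L(x^*,\lambda')$ is positive definite on the null space of $N_*^T$, where $I_*=I(x^*)$ and $N_*=(\nabla g_j(x^*))_{j\in I_*}$.

By H3(i), $\lambda'$ is unique. Put $\lambda^*=\lambda'+\bar\rho\hat e$, so that $W=\nabla^2_{xx}L_{\bar\rho}(x^*,\lambda^*)$.

We use the second order sufficiency theorem [16, Theorem 12.6] in the following form. *A KKT point of a twice continuously differentiable inequality constrained problem is a strict local minimizer if the active multipliers are positive and the Lagrangian Hessian is positive definite on the subspace orthogonal to the active gradients.*

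**Theorem 2** *Under H1–H4:*

(i) $x^k\to x^*$;

(ii) *$(\bar d^k,\bar\lambda^k)$ and $(d^k,\lambda^k)$ tend to $(0,\lambda^*)$, $\lambda_j^*>0$ for $j\in I_*$, and $z_j^k\to\min\{\max\{\underline\varepsilon,\lambda_j^*\},\overline\varepsilon\}$ for $j\in I$;*

(iii) *for large $k$, $I_k=I_*$, $\phi^k=0$ and $\mu_j^k=-\varphi_k\|\bar d^k\|^\nu z_j^k$ for $j\in I_*$.*

*Proof* Take a settled subsequence converging to $x^*$, and suppose that $j\in I_*\setminus J$. Then $j\in I^\imath$, and Lemma 4(i) gives $\hat\lambda^k\to\lambda'$, with $\lambda_j'>0$. For large $k$ in the subsequence,
$$-g_j^k=\min\{-g_j^k,\hat\lambda_j^k\}\le\|\Phi(x^k,\hat\lambda^k)\|\le\|\Phi(x^k,\hat\lambda^k)\|^r,$$
which puts $j$ in $I_k$, a contradiction.

So Lemma 4(ii) applies. It gives $(\bar d^k,\bar\lambda^k)\to(0,\lambda^*)$ and $\mu^k\to0$, and with H4 it gives $\lambda_j^*>0$ on $I_*$. By Lemma 2, also $(d^k,\lambda^k)\to(0,\lambda^*)$. Since every subsequence contains a settled one, these limits, and the eventual inclusion $I_*\subseteq I_k$, hold along *every* subsequence converging to $x^*$.

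By the sufficiency theorem, $x^*$ is a strict local minimizer of $F$ on $\tilde X$. All accumulation points have the same value of $F$, so some closed ball $U$ centered at $x^*$ contains no other accumulation point. If $x^k\not\to x^*$, then $x^k\in U$ and $x^{k+1}\notin U$ for infinitely many $k$. Along these $k$ we have $x^k\to x^*$, and therefore $\|x^{k+1}-x^k\|\le2\|d^k\|\to0$. This is impossible, which proves (i). Part (ii) follows, using Step 7 for $z^k$.

Finally, $\hat\lambda^k\to\lambda'$, so $\Phi(x^k,\hat\lambda^k)\to0$ and (1) eventually excludes every inactive index. Since $\bar\lambda_j^k>0$ on $I_*$ for large $k$, we get $\phi^k=0$, and (5) gives $\mu^k$. ∎

For large $k$, let $P_k=E-N_k(N_k^TN_k)^{-1}N_k^T$. Then $P_k\to P_*$, the orthogonal projector onto the null space of $N_*^T$. The remaining hypotheses of [1] are
$$\underline\varepsilon\le\lambda_j^*\le\overline\varepsilon,\qquad j\in I_*,\tag{13}$$
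and one of the following two conditions.

**H5** $\ \|P_k(\nabla_{xx}^2L_{\bar\rho}(x^k,\lambda^k)-H_k)P_k\bar d^k\|=o(\|\bar d^k\|)$.

**H5⁺** $\ \|P_k(\nabla_{xx}^2L_{\bar\rho}(x^k,\lambda^k)-H_k)\bar d^k\|=o(\|\bar d^k\|)$.

Below, $k$ is large and is often suppressed. We write $g=(g_j^k)_{j\in I_*}$. Theorem 2(iii) and Lemma 2 give
$$\mu=O(\|\bar d\|^\nu),\qquad d-\bar d=O(\|\bar d\|^\nu).\tag{14}$$
Since $\nu>2$, the norms of $d$ and $\bar d$ are interchangeable in all order estimates.

**Lemma 5** *Under H1–H4 and (13),*
$$g=O(\|d\|),\qquad N^Td=-g+o(\|g\|+\|d\|^2).\tag{15}$$
*If Step 5 is executed, its solution is not reset, and*
$$\tilde d=o(\|d\|),\qquad g_j(x+d+\tilde d)=-\omega/z_j+o(\omega)=o(\|d\|^2),\quad j\in I_*.\tag{16}$$

*Proof* By (13) and Theorem 2, $z_j^k$ and $\lambda_j^k$ have the same positive limit for $j\in I_*$. Thus $\tau:=\pi+\|d\|\to0$. The second block row of (6) and (14) give
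$$\nabla g_j(x)^Td=-(\lambda_j/z_j)g_j+O(\|d\|^\nu),\qquad j\in I_*.\tag{17}$$
This proves (15). With Taylor's formula, it also gives $g_j(x+d)=O(\tau\|d\|)$.

Since $2<\kappa<3$ and $0<\sigma<1$, definition (7) yields
$$\omega=o(\|d\|^2),\qquad\tau\|d\|^2=o(\omega).\tag{18}$$
The right side of (8) is therefore $O(\tau\|d\|)$. By Lemma 2, so is $(\tilde d,\tilde\lambda)$, and no reset occurs. Using the second block row of (8),
$$\begin{aligned}g_j(x+d+\tilde d)&=g_j(x+d)+\nabla g_j(x)^T\tilde d+O(\|d\|\|\tilde d\|)\\&=-\frac{\omega+g_j\tilde\lambda_j}{z_j}+O(\tau\|d\|^2)=-\frac{\omega}{z_j}+O(\tau\|d\|^2).\end{aligned}$$
Now (18) gives (16). ∎

By (15),
$$(E-P)d=N(N^TN)^{-1}N^Td=O(\|g\|)+o(\|d\|^2).\tag{19}$$
Also $\nabla^2_{xx}L_{\bar\rho}(x^k,\lambda^k)\to W$. Together with (14) and (19), this turns the two Hessian conditions into
$$P(W-H)d=\begin{cases}o(\|d\|)+O(\|g\|)&\text{under H5},\\ o(\|d\|)&\text{under H5}^+.\end{cases}\tag{20}$$

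**Theorem 3** *Under H1–H4, (13), and either H5 or H5⁺, $t_k=1$ for all large $k$.*

*Proof* We may assume that Step 4 fails, so $d\ne0$. Put $s=d+\tilde d$ and $R=\|d\|^2+\|g\|$. The point $x+s$ lies in $\tilde X_0$, by (16) for $j\in I_*$ and by continuity for the other indices.

Splitting the left factor as $d=Pd+(E-P)d$ and using (19) and (20), we get $d^T(W-H)d=o(R)$. By (6), the gradient of $L_{\bar\rho}(\cdot,\lambda^k)$ at $x$ is $-Hd$. Expand this function to second order and use (16):
$$\begin{aligned}F(x+s)-F(x)&=-d^THd+\tfrac12d^TWd+\lambda^Tg+o(\|d\|^2)\\&=-\tfrac12d^THd+\lambda^Tg+o(R).\end{aligned}$$
On the other hand, (6) and (15) give $\nabla F(x)^Td=-d^THd+\lambda^Tg+o(R)$. Hence
$$F(x+s)-F(x)-\alpha\nabla F(x)^Td=(\tfrac12-\alpha)\nabla F(x)^Td+\tfrac12\lambda^Tg+o(R).$$
Here $\nabla F(x)^Td\le-\theta a\|\bar d\|^2$ by (11). Also $g<0$, and the multipliers on $I_*$ have positive limits. So the right side is at most $-cR+o(R)$ for some $c>0$, and (9) holds with $t=1$. ∎

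**Theorem 4** *Assume H1–H4 and (13). Under H5, $\|x^{k+2}-x^*\|=o(\|x^k-x^*\|)$. Under H5⁺, $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$.*

*Proof* Put $\Delta^k=x^k-x^*$. Taylor's formula gives
$$\nabla F(x^k)+N_k\lambda^*=W\Delta^k+o(\|\Delta^k\|),\qquad g^k=N_*^T\Delta^k+o(\|\Delta^k\|).\tag{21}$$
By (2),
$$S_k(\bar d^k,\bar\lambda^k-\lambda^*)=(-\nabla F(x^k)-N_k\lambda^*,\,D_k\lambda^*)=O(\|\Delta^k\|),$$
so $d^k=O(\|\Delta^k\|)$ by Lemma 2 and (14). Theorem 3 and (16) then give
$$\Delta^{k+1}=\Delta^k+d^k+o(\|\Delta^k\|)=O(\|\Delta^k\|).$$

Since $P_kN_k=0$, the first block row of (6) and (21) yield $P_kH_kd^k=-P_kW\Delta^k+o(\|\Delta^k\|)$. Combining these relations with (15) and (21),
$$N_*^T\Delta^{k+1}=o(\|\Delta^k\|),\qquad P_*W\Delta^{k+1}=P_k(W-H_k)d^k+o(\|\Delta^k\|).\tag{22}$$
The linear map $u\mapsto(N_*^Tu,P_*Wu)$ is injective. Indeed, a vector in its kernel satisfies $u=P_*u$ and $u^TWu=0$, so it vanishes by H4. Consequently,
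$$\|\Delta^{k+1}\|=O(\|P_k(W-H_k)d^k\|)+o(\|\Delta^k\|).$$

Under H5⁺, (20) finishes the proof. Under H5, (20) gives $\|\Delta^{k+1}\|=O(\|g^k\|)+o(\|\Delta^k\|)$. Now $\Delta^k=O(\|\Delta^{k-1}\|)$, and $g^k=o(\|\Delta^{k-1}\|)$ by (21) and the first relation of (22) at index $k-1$. Hence $\|\Delta^{k+1}\|=o(\|\Delta^{k-1}\|)$. ∎

## 5 Conclusions

Theorems 1–4 of [1] have been proved for the original algorithm under the original hypotheses. Under H1–H3, global convergence reduces to a uniform bound for $S_k^{-1}$ and a short dichotomy. If the working set misses an active constraint, its own definition forces the KKT residual to zero. If it misses none, one step size tested at the limit forces $\xi_k$ to zero, and the penalty test then enforces the equalities. With H4, (13) and H5 or H5⁺, the same matrix bound and estimate (20) give the unit step and the superlinear rates.
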